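# Aligning Many Random Graphs Below the Two-Graph Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the alignment of $K$ unlabeled graphs, each obtained from one sparse Erdős–Rényi graph by keeping every edge with probability $s$. For two graphs, efficient algorithms are known when $s>\sqrt\alpha\approx0.582$, where $\alpha\approx0.338$ is Otter's constant, and low-degree lower bounds indicate that this is optimal. Additional graphs are known to help statistically, but it was open whether they move this computational threshold. We show that they move it from $\sqrt\alpha$ to $\alpha$. For every $s>\alpha$, an algorithm with $n^{2+o(1)}$ operations aligns all the graphs exactly once $K$ is polynomial in the average degree. At polylogarithmic degree, polylogarithmically many graphs therefore suffice. The guarantee extends down to the information-theoretically smallest degree. For $s<\alpha$ we prove a low-degree barrier that applies to any number of graphs.

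## 1 INTRODUCTION

Given $K\ge2$ noisy copies of a graph whose vertex names have been removed, multiple graph alignment asks which vertices of the copies correspond. The problem arises in comparing protein networks across species and in linking social networks. It also underlies the estimation of a network from unlabeled samples (Josephs et al., 2021; McGregor and Sengupta, 2024).

The standard model subsamples an Erdős–Rényi graph, keeping each edge with probability $s$. For two graphs of polynomially large degree, any constant $s$ can be handled efficiently (Ding and Li, 2023). At degree $n^{o(1)}$, the best algorithms need $s^2>\alpha$, where $\alpha$ is Otter's tree-counting constant (Mao, Wu, Xu and Yu, 2023; Ganassali et al., 2024). Below that value there is low-degree evidence of hardness (Ding et al., 2023; Li, 2025).

Additional graphs lower the information-theoretic thresholds (Ameen and Hajek, 2024; Rácz and Zhang, 2024; Vassaux and Massoulié, 2025), but the estimators in those works are not efficient. In the Gaussian analogue, the lower bound of Even and Ganassali (2025) suggests that aligning many graphs is as hard as aligning two, up to logarithmic factors in the correlation. To our knowledge, no efficient algorithm was known to align any number of graphs of degree $n^{o(1)}$ when $s^2<\alpha$.

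In this paper, we give such an algorithm for every $s>\alpha$. Matching two copies pays for the noise twice, whereas matching a copy to the hidden graph pays for it once. We show that enough of the hidden graph can be learned, one vertex at a time, to pay only once. For example, at $s=1/2$ two graphs are believed to be intractable, yet our algorithm aligns polylogarithmically many in nearly quadratic time. We also show that for $s<\alpha$ low-degree polynomials fail even when the hidden graph is revealed.

## 2 CONSISTENT ALIGNMENT OF SUBSAMPLED GRAPHS

Let the *parent* be $G\sim\mathcal G(n,p)$ with $p=d/n$. Each edge receives $K$ independent Bernoulli($s$) *marks*, and $G_k$ consists of the edges whose $k$-th mark is 1. We observe $G_1,\dots,G_K$ after independent uniform relabelings. The parameters $s$ and $d$ are known, and $\lambda=sd$. We write $N_k(y)$ for the neighbors of $y$ in $G_k$. In proofs, we call vertices by their names in $G$.

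A *track* is a tuple with one vertex from each graph. It is *true* if all its entries are the same parent vertex. An *alignment* is a family of $n$ disjoint tracks, and it is *exact* if all of them are true. Exact alignment is impossible when $\lambda\le(1-\varepsilon)\log n$, because $G_1$ then has many isolated vertices.

Let $t_\ell$ be the number of unlabeled rooted trees with $\ell$ edges. Otter (1948) proved that $t_\ell^{1/\ell}\to1/\alpha$. The natural baseline compares two vertices through normalized counts of the trees rooted at them. A tree with $\ell$ edges has squared correlation $s^{2\ell}$ between two copies, so the total signal $t_\ell s^{2\ell}$ grows only when $s^2>\alpha$. Between a copy and the parent, the total is $t_\ell s^\ell$. This agrees with the asymmetric tree-testing threshold of Maier and Massoulié (2025). The difficulty is that we do not observe the parent.

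Throughout, "w.h.p." means with probability $1-o(1)$, and constants may depend on $s$ and $\varepsilon$.

## 3 ALIGNMENT WITH LEARNED TEMPLATES

We first identify how far any number of graphs can take us. As in the last-matching converse of Ameen and Hajek (2026), we give away everything except one labeling.

Given $G$, let $\mathbb P_G$ be the law of a relabeled $s$-subsample $Y$ of $G$, and let $\mathbb Q=\mathcal G(n,sp)$. An efficient exact aligner for polynomially many graphs yields an efficient test between these laws. Simulate the other graphs from $G$, align them with $Y$, and accept if the result embeds $Y$ in $G$. Under $\mathbb Q$, an embedding exists with probability at most $n!\,p^{2n}+o(1)=o(1)$ when $\lambda\ge6$ and $d=n^{o(1)}$.

The usual measure of hardness for such a test (Hopkins, 2018) is
$$\mathrm{Adv}_D(G)=\sup\{\mathbb E_{\mathbb P_G}\phi(Y):\ \deg\phi\le D,\ \mathbb E_{\mathbb Q}\phi(Y)^2=1\}.$$

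**Theorem 1.** *Fix $s<\alpha$. If $d,D\ge2$ and $\log D\cdot\log d=o(\log n)$, then $\mathrm{Adv}_D(G)$ is bounded in probability.*

The proof is in §A of the supplementary material. The coefficients of $\phi$ may depend arbitrarily on the parent, so further copies add nothing. Like the two-graph bound of Ding et al. (2023), this theorem concerns polynomials. For general algorithms it is evidence of hardness, not a proof. The rest of this section treats $s>\alpha$.

### 3.1 Edge signatures

Let $\mathrm{GW}(a)$ be the Galton–Watson tree with Poisson($a$) offspring. The *percolation* of a rooted tree keeps each edge with probability $s$ and retains the component of the root. It turns $\mathrm{GW}(d)$ into $\mathrm{GW}(\lambda)$.

**Proposition 1.** *Fix $s>\alpha$. For all large $d$ there are $h=O(\log\log d)$, numbers $d^{40}\le\Delta\le N\le d^{O(1)}$, and an explicit map $f$ from rooted trees to $\mathbb R^N$ that depends only on the first $h$ generations, with the following properties. Let $t\sim\mathrm{GW}(d)$, let $t'$ be its percolation, and put $\mu(t)=\mathbb E[f(t')\mid t]$.*

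- *(a) $\mathbb Ef(t')=0$, $\mathbb Ef(t')f(t')^\top=I$ and $\mathbb E\|\mu(t)\|^2=\Delta$.*
- *(b) $\langle\mu(t),f(t')\rangle/\Delta$ has mean $1$ and variance $O(1/d)$.*
- *(c) Let $0\le g<h$. Given the first $g$ generations of $t'$, the vector $f(t')$ has mean zero, and its conditional covariance $\Sigma$ satisfies $\mathbb E\|\Sigma\|_{\rm op}\le\sqrt\Delta$.*

The construction and proof are in §B. The score $\langle\mu,f\rangle$ is about $\Delta$ for a tree and its own percolation, and of order $\sqrt\Delta$ for independent trees. Part (c) will control trees that overlap at different depths.

For a directed edge $y\to z$ of $G_k$, consider the tree of non-backtracking walks of length at most $h$ that start at $z$ and do not begin by stepping to $y$. The *signature* $f_k(y\to z)$ is the value of $f$ on this tree. Since $f$ is defined recursively, all signatures can be computed by message passing.

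### 3.2 Learning the template of one vertex

Suppose that each graph comes with a candidate set $C_k$, and that all these sets lie inside one small set of parent vertices. A sum over $C_k$ does not require knowing which candidate is which. Two different edges leaving a candidate have independent noise, so the outer product of their signatures has mean $\mu\mu'^\top$.

Averaging these products over the graphs estimates a low-rank matrix built from the parent's vectors $\mu$. Applying it to the signatures of one vertex removes most of their noise. This is the denoising principle of spectral and multi-view mixture learning (Vempala and Wang, 2004; Chaudhuri et al., 2009).

In Algorithm 1, $P_k$ holds vertices that have already been located, and $\pi$ is the probability that a parent candidate appears in $C_k$.

> **Algorithm 1: LOCATE**$(w,(C_k),(P_k),\pi)$, for $w\in C_1$
>
> 1. For $u\in C_k$, let $O_k(u)=N_k(u)\setminus(C_k\cup P_k)$.
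> 2. Compute
> $$\hat Q=\frac1{\pi s^2(K-1)}\sum_{k=2}^K\ \sum_{u\in C_k}\ \sum_{z\ne z'\in O_k(u)}f_k(u\to z)f_k(u\to z')^\top .$$
> 3. Form the template $\hat\theta=\frac1{\lambda\Delta^2}\,\hat Q\sum_{z\in O_1(w)}f_1(w\to z)$.
> 4. Say that a directed edge *fires* if its signature has inner product at least $1/2$ with $\hat\theta$.
> 5. For each $k\ge2$, let $w_k\notin P_k$ be a vertex of $G_k$ with the most firing outgoing edges. Return $(w,w_2,\dots,w_K)$.

Step 5 searches the whole graph, so it finds $w$ even in the copies where $w$ is not a candidate. Otherwise we would lose a constant fraction of the graphs at each call.

### 3.3 The overall algorithm

The first candidate sets come from triangles, of which the parent has only about $d^3/6$. Once a vertex is located, its neighbors form the next candidate sets. We carry a track along a short random walk and repeat until almost all vertices are covered. We then remove the remaining errors by counting common neighbors (as in Mao, Rudelson and Tikhomirov, 2023) and taking a transitive closure (as in Ameen and Hajek, 2024).

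Let $r=\lceil6\log n/\log d\rceil$, and let $\eta>0$ be the constant fixed in §C.5.

> **Algorithm 2: Alignment of $G_1,\dots,G_K$**
>
> 1. Perform $n\lceil\log n\rceil$ independent *runs*:
>    - Choose a uniform triangle of $G_1$. Locate each of its vertices with $P_k=\emptyset$, $\pi=s^3$, and $C_k$ the set of vertices on triangles of $G_k$. Put the entries of the three tracks into the sets $P_k$, and let $v$ be a uniformly chosen one of these tracks.
>    - Repeat $r$ times: choose a uniform $w\in N_1(v_1)$. If $w\in P_1$, abandon the run. Otherwise set $v\leftarrow\mathrm{LOCATE}(w,(N_k(v_k)\setminus P_k),(P_k),s)$ and add its entries to the sets $P_k$.
>    - Record $v$.
> 2. Keep the tracks recorded at least $\frac12\log n$ times. While two distinct kept tracks share an entry, discard both. Complete the rest arbitrarily to an alignment.
> 3. Repeat $\lceil\log_2n\rceil$ times:
>    - Let $S_k(y)$ be the set of current tracks whose $k$-th entry lies in $N_k(y)$. Link $(k,y)$ and $(l,y')$ if $|S_k(y)\cap S_l(y')|\ge2\eta d$.
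>    - Take as new tracks the connected components with exactly one vertex from each graph. Complete them arbitrarily to an alignment.

### 3.4 Analysis of the algorithm

**Theorem 2.** *Fix $s\in(\alpha,1]$ and $\varepsilon>0$. There is a constant $C=C(s)$ such that, w.h.p., Algorithm 2 returns the exact alignment in $n^{2+o(1)}$ arithmetic operations, provided that*

- *$sd\ge(1+\varepsilon)\log n$,*
- *$d\le\exp\big(\log n/(\log\log n)^2\big)$, and*
- *$d^C\le K\le n^{o(1)}$.*

*Moreover, the union of the aligned graphs is w.h.p. isomorphic to $G$.*

The proof is in §C. The first condition is optimal, by the isolated-vertex obstruction. Under the second, Theorem 1 applies to every polylogarithmic degree $D$, so the two theorems meet at $s=\alpha$. For $\alpha<s<\sqrt\alpha$, the algorithm aligns the whole collection although each pair of graphs, taken alone, is below its low-degree threshold.

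## 4 CONCLUSION

Many graphs make sparse alignment computationally easier. With a number of graphs polynomial in the degree, exact alignment is efficient for all $s>\alpha$, and a low-degree barrier holds for all $s<\alpha$ however many graphs are available. Our exponent $C(s)$ is large and diverges as $s\downarrow\alpha$. We have not determined the smallest sufficient $K$, and in particular we do not know whether a bounded number of graphs can improve on $\sqrt\alpha$. The point $s=\alpha$ and the subpolynomial degrees above the range of Theorem 2 also remain open.

## SUPPLEMENTARY MATERIAL

We prove the low-degree barrier first, then Proposition 1, and finally Theorem 2.

## A Proof of Theorem 1

For a set $S$ of vertex pairs, let $\chi^p_S(G)=\prod_{e\in S}(G_e-p)/\sqrt{p(1-p)}$. The functions $\chi_S^{sp}$ form an orthonormal basis under $\mathbb Q$. Also, $\mathbb E_{\mathbb P_G}\chi^{sp}_S(Y)$ equals $\rho^{|S|/2}$ times the average of $\chi^p_{S'}(G)$ over $S'\cong S$, where $\rho=s(1-p)/(1-sp)\le s$. Hence
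$$\mathrm{Adv}_D(G)^2=\sum_H\rho^{e(H)}F_H^2,\qquad F_H=a_H^{-1/2}\sum_{S\cong H}\chi_S^p(G).$$
Here $H$ ranges over unlabeled graphs with at most $D$ edges and no isolated vertex, and $a_H$ counts the copies of $H$ in the complete graph. Note that $\mathbb EF_H^2=1$.

**Counting.** Fix $s<s'<\alpha$. Let $u_\ell$ count the unlabeled graphs with $\ell$ edges and no isolated vertex in which every component has at most one cycle. At most $t_\ell+\ell^2t_{\ell-1}$ of these are connected. So
$$\sum_\ell u_\ell s'^{\ell}=\prod_{\text{connected }H}\big(1-s'^{e(H)}\big)^{-1}<\infty,$$
where the product is over the connected graphs of this kind. Thus $u_\ell\le Bs'^{-\ell}$ for a constant $B$.

Let $H^*$ be the union of the components of $H$ with more edges than vertices, and put $x(H)=e(H^*)-v(H^*)$. Deleting $x(H)$ suitable edges makes each of these components connected and unicyclic. The number of graphs with $e(H)=\ell\le D$ and $x(H)=x$ is therefore at most
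$$u_{\ell-x}(2\ell^2)^x\le Bs'^{-\ell}D^{3x}.$$

**Thin graphs.** Choose $\delta>0$ with $e^{3\delta}s<s'$. Call $H$ *thin* if $x(H)\le\delta e(H)/\log D$. Then
$$\mathbb E\sum_{H\text{ thin}}\rho^{e(H)}F_H^2\le B\sum_\ell(\ell+1)(e^{3\delta}s/s')^\ell=O(1).$$

**Other graphs.** For these we use a first moment. Each copy $S^*$ of $H^*$ extends to a copy of $H$ in $a_H/a_{H^*}$ ways. The sum of the characters of the added parts is independent of $\chi^p_{S^*}$ and has second moment $a_H/a_{H^*}$. Since $\mathbb E|\chi^p_{S^*}|\le(2\sqrt p)^{e(H^*)}$ and $a_{H^*}\le n^{v(H^*)}$,
$$\mathbb E|F_H|\le\sqrt{a_{H^*}}\,(2\sqrt p)^{e(H^*)}\le n^{-x(H)/2}(4d)^{e(H)/2}.$$
Using $\log D\cdot\log d=o(\log n)$, we obtain
$$\mathbb E\sum_{H\text{ not thin}}|F_H|\le\sum_{x\ge1}\ \sum_{\ell<x\log D/\delta}B\,(2\sqrt d/s')^\ell D^{3x}n^{-x/2}\le\sum_{x\ge1}n^{-x/3}=o(1).$$
Markov's inequality applied to the two sums finishes the proof. ∎

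## B Proof of Proposition 1

The subtrees at the children of the root of $\mathrm{GW}(a)$ form a Poisson process. We repeatedly use Mecke's formula: the expected sum of a function over ordered $m$-tuples of distinct points is $a^m$ times its mean at $m$ independent points.

### B.1 Orthogonal polynomials on trees

We use the basis of Ganassali et al. (2024) and prove the properties that we need. Let $\bullet$ be the one-vertex tree, and let $|T|$ be the number of edges of $T$. Suppose that the root of $T$ carries $\gamma_U$ subtrees of shape $U$, and that the root of $t$ carries subtrees $(t_b)$. Define recursively
$$\Phi^a(x;t)=e^{-\sqrt a\,x_\bullet}\prod_b\Big(1+a^{-1/2}\sum_Ux_Uf^a_U(t_b)\Big),\qquad f_T^a(t)=\Big(\prod_U\gamma_U!\Big)^{1/2}[x^\gamma]\,\Phi^a(x;t).$$
These are formal power series, and $f^a_\bullet=1$. The value $f^a_T(t)$ depends only on the first $\mathrm{height}(T)$ generations of $t$.

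**Lemma 1.**

1. *Under $\mathrm{GW}(a)$, each moment of each $f^a_T$ is bounded uniformly in $a\ge1$.*
2. *The $f_T^a$ are orthonormal under $\mathrm{GW}(a)$.*
3. *If $t'$ is the percolation of a fixed tree $t$, then $\mathbb Ef_T^{\lambda}(t')=s^{|T|/2}f^d_T(t)$.*
4. *Under $\mathrm{GW}(a)$, $f_T^a$ has mean zero given the first $g$ generations whenever $g<\mathrm{height}(T)$.*

*Proof.* We induct on the height. Write $\varphi_x=\sum_Ux_Uf_U^a$, so that $\mathbb E\varphi_x=x_\bullet$.

For 1, expand
$$\log\Phi^a=-\sqrt a\,x_\bullet+\sum_{i\ge1}\frac{(-1)^{i-1}}{i}\,a^{-i/2}\sum_b\varphi_x(t_b)^i.$$
Each coefficient of degree $i$ is a possibly shifted compound Poisson variable with $m$-th cumulant $O(a^{1-im/2})$. This is bounded unless $i=m=1$, and in that case the cumulant is zero. Finally, $f_T^a$ is a fixed polynomial in these coefficients.

For 2, the Poisson generating function gives $\mathbb E[\Phi^a(x;t)\Phi^a(y;t)]=\exp(\sum_Ux_Uy_U)$. Compare coefficients.

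For 3, independence across children gives $\mathbb E\Phi^\lambda(x;t')=\Phi^d(\tilde x;t)$ with $\tilde x_U=s^{(|U|+1)/2}x_U$. Now use $|T|=\sum_U\gamma_U(|U|+1)$.

For 4, the case $g=0$ follows from 2. For $g\ge1$, the conditional expectation of $\Phi^a$ contains no variable $x_U$ with $\mathrm{height}(U)\ge g$, while $x^\gamma$ contains one. ∎

### B.2 The construction and part (a)

Since $s>\alpha$, we have $s^\ell t_{\ell-1}/\ell\to\infty$. By pigeonholing on the height, we can fix $N_0$ trees with $\ell_0$ edges, a common height $h_0\ge2$, and exactly one child of the root, such that $N_0s^{\ell_0}\ge8/s^2$. Let $f_0^a\in\mathbb R^{N_0}$ list their polynomials. Each coordinate has the form $a^{-1/2}\sum_bf^a_U(t_b)$. Define
$$f^a_{j+1}(t)=\frac1{\sqrt2\,a}\sum_{b\ne c}f_j^a(t_b)f_j^a(t_c)^\top .$$
We regard this symmetric matrix, with the Frobenius inner product, as a vector of dimension $N_{j+1}=N_j(N_j+1)/2$. It depends on $h_0+j+1$ generations.

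Put $\ell_{j+1}=2\ell_j+2$ and $\Delta_j=N_js^{\ell_j}$. Then $\Delta_{j+1}\ge s^2\Delta_j^2/2$, so
$$4^{2^j}\le\Delta_j\le N_j\le N_0^{2^j}.$$
Let $J$ be minimal with $2^{2^J}\ge d^{20}$. Set $f=f_J^\lambda$, $h=h_0+J$, $N=N_J$ and $\Delta=\Delta_J$. Then $d^{40}\le\Delta\le N\le d^{40\log_2N_0}$.

By induction and Mecke's formula, $f_j^a$ is centered with identity covariance under $\mathrm{GW}(a)$. Indeed, for symmetric $B$ and independent trees $t,\tilde t$,
$$\mathbb E\langle B,f_{j+1}^a\rangle^2=\mathbb E\big(f^a_j(t)^\top Bf_j^a(\tilde t)\big)^2=\|B\|_F^2.$$
Induction from Lemma 1(3) gives $\mu_j(t):=\mathbb E[f_j^\lambda(t')\mid t]=s^{\ell_j/2}f_j^d(t)$. Hence $\mathbb E\|\mu_j\|^2=\Delta_j$, which proves (a).

### B.3 Part (b)

**Fourth moments.** Let $M_j$ be the supremum of $\mathbb E\langle v,f_j^a\rangle^4$ over unit vectors $v$ and $a\in\{d,\lambda\}$. By Lemma 1(1), $M_0=O(1)$. Minkowski's inequality gives $\mathbb E\|Bf_j^a\|^4\le M_j\|B\|_F^4$. For symmetric $B$ with $\|B\|_F=1$, the kernel $\phi(t,\tilde t)=f^a_j(t)^\top Bf^a_j(\tilde t)$ therefore has $\mathbb E\phi^4\le M_j^2$.

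Expand $\mathbb E(\sum_{b\ne c}\phi(t_b,t_c))^4$ according to which of the eight indices coincide. A pattern with $m$ distinct indices carries the factor $a^m$. There are three cases.

- If some index occurs only once, the expectation is zero.
- If there are four indices, each occurring twice, the expectation is $\mathrm{tr}B^4$ or $(\mathrm{tr}B^2)^2$. Both are at most 1.
- Otherwise $m\le3$, and Hölder's inequality bounds the expectation by $M_j^2$.

Thus $M_{j+1}\le C_0(1+M_j^2/\lambda)$ for an absolute constant $C_0$. For large $d$ it follows that $M_j\le M$ for all $j$, with $M$ independent of $d$.

**A bound for Poisson sums.** Let $V$ be the sum of a kernel $\phi$ over ordered $m$-tuples of distinct points of a Poisson process of total intensity $d\ge1$, where $m\le4$. In $\mathbb EV^2$, each pattern in which the two tuples share $i$ points contributes at most $d^{2m-i}\|\phi\|_2^2$. The pattern $i=0$ contributes $(\mathbb EV)^2$. Call $\phi$ *$q$-degenerate* if it has $q$ variables such that integrating out any one of them gives zero. In that case the patterns with $i<q$ vanish. Hence
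$$\mathrm{Var}\,V\le C_0\,d^{2m-1}\|\phi\|_2^2,\qquad\text{and}\qquad\|V\|_2\le C_0\,d^{m-q/2}\|\phi\|_2\ \text{ if $\phi$ is $q$-degenerate}.\tag{1}$$

**The recursion.** Let $R_j=\langle\mu_j(t),f_j^\lambda(t')\rangle/\Delta_j$, which has mean 1. To each child $b$ of the root of $t$ attach its subtree $t_b$, the percolation $t_b'$, and the indicator $\iota_b$ that the edge to $b$ is kept. Put
$$\psi(b,c)=\frac{\iota_c\,\langle\mu_j(t_b),f_j^\lambda(t'_c)\rangle}{s\Delta_j}.$$
The definitions give
$$R_{j+1}=\frac{N_j}{N_j+1}\cdot\frac1{d^2}\sum_{b\ne c}\ \sum_{b'\ne c'}\psi(b,b')\psi(c,c').$$
On the diagonal, $x_j:=\|\psi(b,b)\|_2=s^{-1/2}\|R_j\|_2$. At two independent points, $\psi$ has mean zero in each variable. Since $\mathbb E\|\mu_j\|^4\le M\Delta_j^2$, it also satisfies
$$\|\psi(b,c)\|_4\le\kappa_j:=M^{1/2}s^{-3/4}\Delta_j^{-1/2}.$$
Split the sum by the coincidences between $\{b,c\}$ and $\{b',c'\}$:

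| Coincidences | $m$ | $q$ | Bound on the $L^2$ norm of the kernel |
|---|---|---|---|
| none | 4 | 4 | $\kappa_j^2$ |
| only $b=b'$, or only $c=c'$ | 3 | 2 | $x_j\kappa_j$ |
| only $b=c'$, or only $c=b'$ | 3 | 2 | $\kappa_j^2$ |
| $b=c'$ and $c=b'$ | 2 | 0 | $\kappa_j^2$ |
| $b=b'$ and $c=c'$ | 2 | 0 | $x_j^2$ |

Apply the variance bound in (1) to the last row and the norm bound to the other rows. This gives
$$\sqrt{\mathrm{Var}\,R_{j+1}}\le C_1\big(x_j^2/\sqrt d+x_j\kappa_j+\kappa_j^2\big).\tag{2}$$

By Lemma 1(1), $x_0\le y_0$ for some $y_0$ independent of $d$. Define $y_{j+1}=s^{-1/2}(2+C_1y_j\kappa_j+C_1\kappa_j^2)$. This sequence does not depend on $d$, and it is bounded because $\kappa_j\to0$. Once $\sqrt d\ge C_1\sup_jy_j^2$, induction with (2) gives $x_j\le y_j$ for all $j$. Finally, $\kappa_{J-1}=O(d^{-10})$, so (2) gives $\mathrm{Var}\,R_J=O(1/d)$.

### B.4 Part (c)

We show that for $g<h_0+j$, the vector $f_j^\lambda$ is centered given the first $g$ generations, and its conditional covariance satisfies $\mathbb E\|\Sigma\|_{\rm op}\le2^{2^j}$. This suffices because $2^{2^J}\le\sqrt\Delta$. For $g=0$ we have $\Sigma=I$, so assume $g\ge1$.

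For $j=0$, Lemma 1(4) gives the centering. It also gives $\Sigma=\lambda^{-1}\sum_b\Sigma_b$, where $\Sigma_b$ is the conditional covariance of $(f^\lambda_U(t'_b))_U$. We have $\mathbb E\Sigma_b=I$ and $\mathbb E\|\Sigma_b\|_F^2=O(1)$. Thus $\mathbb E\|\Sigma-I\|_F^2=O(1/\lambda)$, and $\mathbb E\|\Sigma\|_{\rm op}\le2$ for large $d$.

In the inductive step, the vectors $f_j^\lambda(t_b')$ are conditionally independent and centered, with covariances $\Sigma_b$. So $f^\lambda_{j+1}$ is conditionally centered. Its conditional variance in a unit symmetric direction $B$ is
$$\lambda^{-2}\sum_{b\ne c}\mathrm{tr}(B\Sigma_bB\Sigma_c)\le\lambda^{-2}\sum_{b\ne c}\|\Sigma_b\|_{\rm op}\|\Sigma_c\|_{\rm op}.$$
The right side does not depend on $B$, and its expectation is at most $(2^{2^j})^2$ by Mecke's formula. ∎

## C Proof of Theorem 2

Take $C=160\log_2N_0$, so that $K\ge N^4$. The assumptions also give $d\ge\log n$ and $d^{O(h)}=n^{o(1)}$.

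### C.1 Exploring the parent

By the first and second moment methods, w.h.p. the triangles of $G$ are vertex-disjoint and their number lies between $d^3/12$ and $d^3/3$. Through §C.3, we condition on the set of triangles being a fixed family $\mathcal T$ of this kind. W.h.p. one of them survives in $G_1$.

We reveal $G$ gradually. Initially, the edges of $\mathcal T$ are known and its vertices are *discovered*. To *expose* a vertex is to reveal all its remaining edges. The vertex and its neighbors then count as discovered. A newly revealed edge is a *collision* if its other endpoint was already discovered. We stop if a vertex has more than $d^2$ new edges. The marks can be drawn in advance for all pairs, independently of $G$, so they do not affect the following lemma.

**Lemma 2.** *Consider an adaptive exploration that discovers $n^{o(1)}$ vertices. Conditionally on its history at any stage, its continuation satisfies the following.*

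1. *It has a collision or stops with probability at most $n^{-0.7}$.*
2. *It has ten or more collisions, or stops, with probability at most $n^{-5}$.*
3. *Suppose it grows a forest of prescribed depth from given unexposed roots. The probability that it does so without a collision or a stop, and obtains a forest in a set $\mathcal E$, is at most twice the probability of $\mathcal E$ for independent $\mathrm{GW}(d)$ trees.*

*Proof.* Consider the exposure of one vertex $x$, and let $A$ be its set of new neighbors. Let $\mathbb P_0$ be the law under which all unrevealed pairs are independent Bernoulli($p$). Let $Z(A)$ be the $\mathbb P_0$-probability, given $A$, that there is no triangle outside $\mathcal T$. The actual law of $A$ is $\mathbb P_0(A)Z(A)/\mathbb E_0Z$, and $Z(A)\le Z(\emptyset)$.

Suppose that $A$ contains no discovered vertex. A triangle using a new edge of $x$ then needs an edge inside $A$, or an edge from $A$ to a partner of $x$ in $\mathcal T$. The absence of these edges is a decreasing event, and so is the event defining $Z(\emptyset)$. Decreasing events are positively correlated by Harris's inequality, so
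$$Z(A)\ge Z(\emptyset)\big(1-p(|A|+2)^2\big).$$
Therefore $\mathbb E_0Z\ge(1-n^{-1+o(1)})Z(\emptyset)$, and the law of $A$ is at most $(1+n^{-1+o(1)})\mathbb P_0$.

It follows that $x$ has at least $i\ge1$ collisions with probability at most $n^{-0.8i}$, and more than $d^2$ new edges with probability $n^{-\omega(1)}$. Union bounds give 1 and 2. For $i\le d^2$, the probability of no collision and exactly $i$ new neighbors is at most
$$(1+n^{-1+o(1)})\binom nip^i(1-p)^{n-n^{o(1)}}\le(1+n^{-1/2})\,e^{-d}\frac{d^i}{i!}.$$
Multiplying over $n^{o(1)}$ exposures gives 3. ∎

### C.2 One call on a forest

Take at most $d^3$ independent marked $\mathrm{GW}(d)$ trees with a distinguished root $w$. Let $C_2,\dots,C_K$ be i.i.d. sets of roots, independent of the marked trees, each containing any given root with probability $\pi\in\{s,s^3\}$. Let $O_k(u)$ be the set of children of $u$ whose edge to $u$ has $k$-th mark 1.

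For a non-root vertex $z$, let $f_k(z)$ be the value of $f$ on the $k$-th percolation of the subtree below $z$. Let $\mu_z$ be the value of $\mu$ on that subtree, and put $R_k(z)=\langle\mu_z,f_k(z)\rangle/\Delta$. Compute $\hat Q$ and $\hat\theta$ as in Algorithm 1, and define
$$Q=\sum_{\text{roots }u}\ \sum_{z\ne z'\text{ children of }u}\mu_z\mu_{z'}^\top,\qquad\bar f=\sum_{z\in O_1(w)}f_1(z),\qquad\theta=\frac{Q\bar f}{\lambda\Delta^2}.$$
The vector $\theta$ depends only on the first $h+1$ generations and their first marks.

Put $L=d^7\sqrt N$ and $\tau=\lceil\lambda/50\rceil$, so that $d^{-\tau}=n^{-\omega(1)}$. Call a vector $v$ *suspect* if $\langle\theta,v\rangle\ge0.4$ or $\|v\|>L$.

**Lemma 3.** *With probability $1-O(1/d)$, the following hold for all $k\ge2$.*

1. *$\|\theta\|^2\le d^{14}/\Delta$ and $\|\hat\theta-\theta\|\le1/(10L)$. In particular, every firing signature is suspect.*
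2. *At least $\lambda/20$ vertices $z\in O_k(w)$ satisfy $\langle\hat\theta,f_k(z)\rangle\ge1/2$.*
3. *Every $y\ne w$ of depth at most $h$ has fewer than $\tau$ children $z$ for which $f_k(z)$ is suspect.*

*Proof.* Let $\mathbb E_*$ and $\mathbb P_*$ condition on the first $h+1$ generations and their first marks. Each of the following events has probability $1-O(1/d)$.

- **(E1)** Every root has at most $2d$ children. This is a Poisson tail bound.
- **(E2)** For all distinct $z,z'$ of depth one:
  - $\|\mu_z\|^2$, $\langle\mu_z,f_1(z')\rangle^2$ and $\mathbb E_*\langle\mu_z,f_2(z')\rangle^2$ are at most $d^{10}\Delta$;
  - $\|f_1(z)\|^2$ and $\mathbb E_*\|f_2(z)\|^2$ are at most $d^{10}N$;
  - $\mathbb E_*R_2(z)^2\le d^{10}$.

  This follows from Proposition 1(a,b), Markov's inequality and a union bound over the at most $4d^8$ pairs allowed by (E1).
- **(E3)** The sum $\sum_{z\in O_1(w)}R_1(z)$ is within $0.05\lambda$ of $\lambda$, and each term has absolute value at most $0.05\lambda$. Indeed, the sum is compound Poisson with mean $\lambda$ and variance $O(\lambda)$, and the expected number of larger terms is $O(1/\lambda)$.
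- **(E4)** At least $d/4$ children $z$ of $w$ satisfy $\mathbb P_*(R_2(z)\ge0.9)\ge1/2$. By Proposition 1(b), their number is Poisson with mean $d-O(1)$.

*Part 1.* Assume these events. We have $\theta=\Delta^{-1}\sum_z\beta_z\mu_z$, where $z$ ranges over depth one and
$$\beta_z=\frac1{\lambda\Delta}\sum_{z'\ne z\text{ sibling of }z}\ \sum_{z''\in O_1(w)}\langle\mu_{z'},f_1(z'')\rangle .$$
By (E2) and $\Delta\ge d^{40}$, the terms with $z'\ne z''$ contribute at most $d^{-13}$ in absolute value. With (E3), this shows that $\beta_z\in[0.8,1.2]$ for the children of $w$, and $|\beta_z|\le d^{-13}$ otherwise. Hence $\sum_z|\beta_z|\le3d$ and $\|\theta\|\le d^7/\sqrt\Delta$.

Under $\mathbb P_*$, the $K-1$ summands of $\hat Q$ are i.i.d. and $\mathbb E_*\hat Q=Q$. By Mecke's formula, the contribution of one root to one summand has unconditional mean square at most $\lambda^2(N^2+N)$. So $\mathbb E\|\hat Q-Q\|_F^2=O(d^8N^2/K)$, and $\|\hat Q-Q\|_F\le d^5/N$ with probability $1-O(d^{-2})$. Since $\|\bar f\|\le2d^6\sqrt N$,
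$$\|\hat\theta-\theta\|\le\frac{2d^{11}}{\lambda\Delta^2\sqrt N}\le\frac1{10L}.$$

*Part 2.* For $z$ of depth one and $k\ge2$, (E2) gives
$$\langle\theta,f_k(z)\rangle=\beta_zR_k(z)+\zeta_k(z),\qquad\mathbb E_*\zeta_k(z)^2\le d^{-26},\qquad\mathbb P_*(\|f_k(z)\|>L)\le d^{-4}.\tag{3}$$
Take a child $z$ counted in (E4). With $\mathbb P_*$-probability at least $s/3$, it lies in $O_k(w)$ and satisfies both $\langle\theta,f_k(z)\rangle\ge0.6$ and $\|f_k(z)\|\le L$. These events are independent across $z$. So at least $\lambda/20$ of them occur, except with probability $e^{-\Omega(d)}$. By Part 1, all these signatures fire. The union bound over $k$ costs $Ke^{-\Omega(d)}=O(1/d)$.

*Part 3.* First let $y\ne w$ be a root. By (3) and (E2), each of its at most $2d$ children is suspect with $\mathbb P_*$-probability at most $2d^{-4}$, independently. So $\tau$ of them are suspect with probability at most $d^{-\tau}$.

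Now let $y$ have depth $g\in\{1,\dots,h\}$. Here we do not condition on (E1)–(E4). Condition instead on the first $h+1$ generations with all their marks. This fixes $\theta$, and it reveals only $h-g<h$ generations below each child $z$ of $y$. By Proposition 1(c), the vectors $f_k(z)$ are conditionally centered, with covariances $\Sigma_z$. They are also conditionally independent. If $\|\theta\|^2\le d^{14}/\Delta$, then $f_k(z)$ is suspect with conditional probability at most
$$\xi_z=\frac{7d^{14}\|\Sigma_z\|_{\rm op}}\Delta+\frac{\mathrm{tr}\,\Sigma_z}{L^2}.$$
Each $\xi_z$ depends only on the subtree below $z$, and $\mathbb E\xi_z\le7d^{14}/\sqrt\Delta+d^{-14}\le d^{-5}$. By Mecke's formula, the probability that the bound on $\|\theta\|$ holds and $y$ has $\tau$ suspect children is at most $(d\cdot d^{-5})^\tau$.

The expected number of pairs $(y,k)$ is $n^{o(1)}$, so a union bound completes the proof. ∎

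### C.3 One run on the graph

Consider an ideal run in which LOCATE is replaced by an oracle that returns the true track. The actual run agrees with it until the first wrong answer. It therefore suffices to bound the probability of a wrong answer on each ideal input.

The ideal run follows a simple random walk on $G_1$. Expose each vertex of the walk just before leaving it. If there is no collision, that vertex has at most two neighbors in $P_1$. By Lemma 2, it has at least $\lambda/2$ neighbors in $G_1$ with probability $1-O(1/d)$. So each step causes abandonment with probability $O(1/d)$.

Fix one call, and assume that there has been no collision or stop so far. For one of the first three calls, let the roots be the vertices of $\mathcal T$. For a later call, let the roots be the new parent neighbors of the vertex being left. In both cases there are at most $d^3$ roots, all unexposed. The walk uses only first marks, so $C_2,\dots,C_K$ have the law assumed in §C.2.

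Grow the forest from these roots to depth $2h+1$. If there is no collision, the signature of each edge from a vertex of depth at most $h$ to a child equals its forest version. The same holds for $\hat\theta$. By Lemma 2(1,3), the conclusions of Lemma 3 hold with probability $1-O(1/d)$.

Thus $w$ has at least $\lambda/20$ firing edges in every $G_k$ with $k\ge2$. Any other forest vertex of depth at most $h$ has fewer than $\tau+2$, since at most two of its edges do not lead to children.

It remains to treat the other vertices $y\notin P_k$. Return to the stage at which the forest has been grown, without collision, to depth $h+1$. At that stage $\theta$ is known, and we may assume $\|\theta\|^2\le d^{14}/\Delta$. The vertex $y$ is unexposed and has at most two known edges. Expose it. Then, for each newly discovered neighbor $z$ in turn, grow a tree of depth $h$ from $z$ through newly discovered vertices.

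Call $z$ *clean* if $yz$ is its only known edge when its turn comes, and its tree is grown without a collision or a stop. Each collision spoils at most two neighbors of $y$. By Lemma 2(2), except with probability $n^{-5}$, all but at most 22 neighbors of $y$ are clean.

For a clean neighbor $z\in N_k(y)$, the signature $f_k(y\to z)$ is the value of $f$ on the $k$-th percolation of the tree of $z$. Condition on the history before the turn of $z$. By Lemma 2(3) and Proposition 1(a), the probability that $z$ is clean and this value is suspect is at most
$$2\big(7\|\theta\|^2+N/L^2\big)\le d^{-3}.$$
There are at most $d^2$ turns, so $\tau$ such events occur with probability at most $d^{-\tau}$. Take a union bound over $y$ and $k$. Except with probability $n^{-3}$, all remaining vertices have fewer than $\tau+22<\lambda/20$ suspect edges.

Each call is therefore correct with probability $1-O(1/d)$. A run records the true track of the endpoint of an $r$-step simple random walk, except with probability $O(r/d)=o(1)$.

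### C.4 From runs to an almost exact alignment

We now remove the conditioning on $\mathcal T$. Since $\lambda\ge(1+\varepsilon)\log n$, w.h.p. $G_1$ is connected and every nontrivial eigenvalue of its random-walk matrix has absolute value $O(\lambda^{-1/2})$ (Hoffman et al., 2021).

After $r$ steps from any start, the walk is therefore within $nd^{-r/3}=o(1)$ of stationarity in total variation. The stationary law is w.h.p. within $o(1)$ of uniform, because each degree deviates from $\lambda$ by $O(\sqrt\lambda)$ in expectation.

Given the data, let $q(x)$ be the probability that a run records the true track of $x$. By §C.3 and Markov's inequality, w.h.p. $\sum_x|q(x)-1/n|=o(1)$, and a run records a false track with conditional probability $o(1)$.

So $n-o(n)$ vertices have $q(x)\ge3/(4n)$, and the true track of each is kept with probability $1-o(1)$. Also, w.h.p. only $o(n\log n)$ records are false, so only $o(n)$ false tracks are kept. Distinct true tracks are disjoint, so each discarded pair contains a false track. Hence step 2 w.h.p. produces an alignment with $n-o(n)$ true tracks.

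### C.5 From almost exact to exact

By a Chernoff bound, there is $c=c(s,\varepsilon)>0$ such that a given vertex has degree below $cd$ in a given $G_k$ with probability at most $n^{-1-\varepsilon/2}$. Since $K=n^{o(1)}$, w.h.p. all degrees in all copies are at least $cd$. Set $\eta=sc/6$ and $\delta=\eta/(8e)$. The following properties hold w.h.p.

- **(F1)** Any two vertices have at most two common neighbors in $G$. The expected number of violations is at most $n^5p^6=o(1)$.
- **(F2)** For every $x$ and $k$ there is an $l$ such that $|N_1(x)\cap N_l(x)|\ge3\eta d$ and $|N_k(x)\cap N_l(x)|\ge3\eta d$. Indeed, given $G$, $G_1$ and $G_k$ with both degrees of $x$ at least $cd$, each $l\notin\{1,k\}$ works independently with probability at least $1/2$. Also, $nK2^{-(K-2)}=o(1)$.
- **(F3)** Every set of $m$ vertices, $1\le m\le\delta n$, spans fewer than $\eta dm/8$ edges of $G$. The failure probability is at most
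$$\sum_{1\le m\le\delta n}\Big[\frac{en}m\Big(\frac{4em}{\eta n}\Big)^{\eta d/8}\Big]^m=o(1).$$

Let $W$ be the set of parent vertices whose true track is missing from the current alignment. Tracks are disjoint, so every entry of a false track lies in $W$.

Suppose that $x$ has at most $\eta d$ parent neighbors in $W$. Then each $S_k(x)$ contains at most $\eta d$ false tracks. By (F1), for every $y\ne x$ and all $k,l$,
$$|S_k(x)\cap S_l(y)|\le\eta d+2<2\eta d.$$
So the copies of $x$ are linked only to each other. By (F2), each of them is joined to $(1,x)$ by at most two links. The next alignment therefore contains the true track of $x$.

It follows that every vertex of the next error set $W'$ has more than $\eta d$ neighbors in $W$. In particular, $W'=\emptyset$ if $W=\emptyset$. Suppose that $1\le|W|\le\delta n/2$ and $|W'|>|W|/2$. Add $\lfloor|W|/2\rfloor+1$ vertices of $W'$ to $W$. The resulting set has at most $2|W|$ vertices and spans more than $\eta d|W|/4$ edges, contradicting (F3).

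Thus each round at least halves $|W|$, and the alignment is exact after $\lceil\log_2n\rceil$ rounds. The union of the aligned graphs misses an edge of $G$ with probability at most $nd(1-s)^K=o(1)$.

Finally, w.h.p. all degrees and candidate sets have size $n^{o(1)}$, and $K$, $N$ and $r$ are also $n^{o(1)}$. Computing the signatures takes $n^{1+o(1)}$ operations, as does each of the $n^{1+o(1)}$ calls to LOCATE. Steps 2 and 3 take $n^{2+o(1)}$ operations. ∎
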